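\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\alg}{\textsf{VR-BiMuon}}

\title{\alg: A Minimax-Optimal Stochastic Bilevel Optimization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BiMuon method of Qin, Zhang, Liang and Liu applies orthogonalized matrix updates to stochastic bilevel problems and reaches a hypergradient of expected nuclear norm $\epsilon$ with $\widetilde O(\epsilon^{-4})$ samples. We determine the optimal complexity under their assumptions when a sample can be evaluated at two points. With the other problem constants normalized, it is $\Theta(r^{3/2}\kappa^{13/2}\epsilon^{-3})$, where $\kappa$ is the lower-level condition number and $r$ is the smaller dimension of the upper-level matrix. The upper bound is attained by \alg, a single-loop method that draws one sample per iteration. It holds for exact polar updates and for every Newton--Schulz depth, with no assumption on the orthogonalization error. The lower bound holds for all randomized algorithms, even those that reuse samples and observe derivatives of every order. To our knowledge, the best previous exponent of $\kappa$ at the rate $\epsilon^{-3}$ was $7$. We also prove that $7$ is the exact exponent when strong convexity is required only of the population lower-level objective.
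\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation.}
In stochastic bilevel optimization (BLO), an upper-level (UL) variable is chosen according to the solution of a lower-level (LL) training problem. The UL variable is often a weight matrix. This led Qin et al.~\cite{qin} to BiMuon, which combines implicit hypergradients with the orthogonalized steps of Muon~\cite{jordan}. Their main theorem bounds the expected nuclear norm of the hypergradient by $O(T^{-1/4})$ after $T$ iterations. For finite Newton--Schulz (NS) orthogonalization, it further assumes that the polar approximation error stays uniformly below one along the run. As they point out, a fixed NS depth does not ensure this.

The assumptions of~\cite{qin} make every sample function smooth, and in that setting variance reduction is known to improve $\epsilon^{-4}$ to $\epsilon^{-3}$~\cite{khanduri,yang21,chu}. What has remained open is the cost of the bilevel structure, which enters through the LL condition number $\kappa$. The best bound we know is $O(\kappa^7\epsilon^{-3})$, due to Ying et al.~\cite{ying}, and it had no matching lower bound.

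\begin{tcolorbox}
\textbf{(Q): How many oracle queries does matrix-valued stochastic BLO require as a joint function of accuracy, conditioning and rank, and can a Muon-style method attain this number?}
\end{tcolorbox}

\textbf{2) Technical Challenges and Major Contributions.}
A UL step of length $\delta$ can move the LL solution by $\kappa\delta$. The usual analysis of recursive momentum charges all of this movement to the estimation error, which loses a factor $\sqrt\kappa$. For a lower bound, the standard device of revealing a large gradient with small probability~\cite{arjevani} conflicts with the smoothness of every sample. Moreover, a hard instance has to amplify LL noise by $\kappa^3$ while keeping each LL sample strongly convex and the UL loss globally Lipschitz. We obtain three results.

\begin{itemize}[leftmargin=*]
\item Under the assumptions of~\cite{qin}, \alg\ needs $O(r^{3/2}\kappa^{13/2}\epsilon^{-3})$ queries (Theorem~\ref{thm:upper}). The same bound holds for every NS depth, after a scalar rescaling of the NS output.
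\item Every randomized algorithm needs $\Omega(r^{3/2}\kappa^{13/2}\epsilon^{-3})$ queries under these assumptions (Theorem~\ref{thm:lower}). The two bounds differ by an absolute constant.
\item If only the population LL objective is strongly convex, the optimal complexity is $\Theta(r^{3/2}\kappa^{7}\epsilon^{-3})$. Strong convexity of the samples is therefore worth exactly a factor $\sqrt\kappa$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Result & LL strong convexity & Batch size & Complexity\\
\midrule
BiMuon~\cite{qin} (iterations) & each sample & $O(1)$ & $O(r^2\kappa^{14}\epsilon^{-4})$\\
FD-SRMBA~\cite{ying} & population & $1$ & $\widetilde O(r^{3/2}\kappa^{9}\epsilon^{-3})$\\
Generalized FD-SPABA, warm start~\cite{ying} & population & large & $O(r^{3/2}\kappa^{7}\epsilon^{-3})$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} & each sample & $1$ & $\Theta(r^{3/2}\kappa^{13/2}\epsilon^{-3})$\\
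Theorems~\ref{thm:upper} and~\ref{thm:lower} & population & $1$ & $\Theta(r^{3/2}\kappa^{7}\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\caption{Cost of $\E\|\nabla\Phi\|_*\le\epsilon$ when $\mu=1/\kappa$ and all other problem constants equal one. The first row evaluates the constant $C_{\rm pol}$ of~\cite{qin} at its best stepsize. The Euclidean bounds of~\cite{ying}, which need only gradients and mean-square smoothness, are converted by $\|\cdot\|_*\le\sqrt r\|\cdot\|_{\rm F}$.}
\end{table}

\section{Related Work}

\textbf{1) Variance-Reduced Bilevel Optimization.}
The rate $\epsilon^{-3}$ was reached up to logarithms in~\cite{khanduri,yang21} and without them in~\cite{chu}. Our algorithm follows an existing template. It uses the three-variable formulation of~\cite{dagreou} with STORM momentum~\cite{cutkosky} on each variable, as in~\cite{yang23,chu,ying}. The closest upper bounds are those of Ying et al.~\cite{ying} and of Zhou and Niu~\cite{zhou}. For sums of $N$ strongly convex components, the latter use co-coercivity to obtain $\widetilde O(N+\sqrt N\kappa^{7/2}\epsilon^{-2})$ with a double-loop method, and they leave its sharpness in $\kappa$ open. Our saving of $\sqrt\kappa$ also comes from co-coercivity. We obtain it by extending the convex SARAH estimate of~\cite{nguyen} to a moving target with projection.

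\textbf{2) Lower Bounds.}
Chain constructions with soft projections are due to Carmon et al.~\cite{carmon}. Arjevani et al.~\cite{arjevani} added smooth gates to prove $\Omega(\epsilon^{-3})$ under mean-square smoothness. Peng et al.~\cite{peng} handle individually smooth components by spreading each hidden direction over all components, and Wu et al.~\cite{wu} treat higher-order oracles. We use these ideas, together with the known device of stretching the UL variable by $\kappa$ through the LL problem~\cite{chen,gu}. Bilevel lower bounds of order $\epsilon^{-4}$ to $\epsilon^{-6}$ appear in~\cite{chen,gu,pan,colombo}, but they cannot hold for smooth, reusable samples. Under averaged smoothness, $\Omega(\kappa^{3/2}\epsilon^{-3})$ is known for minimax problems~\cite{zhangs}. The new part of our construction is an exactly solvable LL problem that has strongly convex samples and amplifies their noise by $\kappa^3$.

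\textbf{3) Muon and Finite Orthogonalization.}
For single-level problems, variance-reduced Muon is analyzed in~\cite{sfyraki}, and dimension-dependent lower bounds are given in~\cite{zhangj,hubler}. Finite NS maps are analyzed through their alignment with the input in~\cite{chang,pengh}. Rescaling the update to a fixed norm was tested empirically in~\cite{liu}. Lemma~\ref{lem:ns} shows that, for Taylor NS polynomials, this rescaling removes the loss of alignment entirely.

\section{Problem Statement and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for the operator norms it induces on derivatives. The nuclear norm is $\|\cdot\|_*$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide only absolute constants in our results.

\subsection{BLO Problem Statement and Oracle Model}\label{sec:model}

\textbf{1) Problem Statement.}
Let $X\in\R^{m\times n}$ and $r=\min\{m,n\}$, and let $Y$ range over a Euclidean space. With $f=\E_\xi F(\cdot;\xi)$ and $g=\E_\zeta G(\cdot;\zeta)$, the problem is
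\[
\min_X\ \Phi(X):=f(X,Y^\star(X)),\qquad Y^\star(X):=\arg\min_Y g(X,Y).
\]
For $Z=(X,Y,V)$, define the sample fields
\begin{equation}\label{eq:fields}
D^X=\nabla_XF-\nabla^2_{XY}G[V],\qquad D^Y=\nabla_YG,\qquad D^V=\nabla^2_{YY}G[V]-\nabla_YF,
\end{equation}
and denote their means by $\bar D^X,\bar D^Y,\bar D^V$. The zero of $\bar D^V(X,Y,\cdot)$ is $V^\star(X,Y)=[\nabla^2_{YY}g]^{-1}\nabla_Yf$. Implicit differentiation~\cite{ghadimi} gives
\begin{equation}\label{eq:hyper}
\nabla\Phi(X)=\bar D^X\bigl(X,Y^\star(X),V^\star(X,Y^\star(X))\bigr).
\end{equation}

\textbf{2) Oracle Model.}
A query consists of a point $(X,Y)$ and a sample $(\xi,\zeta)$, which may be fresh or previously used. Our algorithm needs only the three fields~\eqref{eq:fields} from a query. In the lower bound, the oracle returns the values and all derivatives of $F(\cdot;\xi)$ and $G(\cdot;\zeta)$ at the point. There, the queries and the output may be arbitrary measurable functions of a random seed and the earlier answers.

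\subsection{Noise Amplification: A Scalar Case Study}\label{sec:case}

The following informal calculation explains the exponent $13/2$; the proofs do not rely on it. Near the origin, take $Y=(a,b,c)$, $f=-c$ and
\[
g=\tfrac1{2\kappa}(a^2+b^2+c^2)-xa-\eta b-abc .
\]
Then $a^\star\approx\kappa x$, $b^\star\approx\kappa\eta$ and $c^\star\approx\kappa^3\eta x$. A signal $\eta=\epsilon/\kappa^3$ in the LL gradient thus creates a hypergradient of size $\epsilon$, and detecting it under unit noise takes $\kappa^6\epsilon^{-2}$ samples. A nonconvex switch of unit amplitude from one such signal to the next is compatible with curvature $1/\kappa$ if it is spread over a distance $\sqrt\kappa$ in $a$. This is a distance $\kappa^{-1/2}$ in $x$, over which $\Phi$ falls by $\epsilon/\sqrt\kappa$. A unit objective gap leaves room for $\sqrt\kappa/\epsilon$ signals, for a total of $\kappa^{13/2}\epsilon^{-3}$ samples.

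\section{The Proposed \alg\ Algorithm}

\subsection{Orthogonalized Directions: A Primer}

If $M\ne0$ has compact SVD $U_1\Sigma U_2^\top$, then $\polar(M)=U_1U_2^\top$. For a degree $J\ge1$ and a depth $q\ge0$, the Taylor NS map is $\NS(M,q)=O^{[q]}$, where
\[
O^{[0]}=M/\varsigma,\qquad O^{[j+1]}=\mathsf P\bigl(O^{[j]}O^{[j]\top}\bigr)O^{[j]},\qquad
\mathsf P(t)=\sum_{l=0}^{J}\binom{2l}{l}4^{-l}(1-t)^l .
\]
The normalization $\varsigma$ may be either $\|M\|$ or $\max\{1,\|M\|\}$; both occur in~\cite{qin}. We set $\mathsf O(0)=0$ and otherwise use one of
\[
\textbf{Option I: }\ \mathsf O(M)=\polar(M),\qquad\qquad
\textbf{Option II: }\ \mathsf O(M)=\sqrt r\,\frac{\NS(M,q)}{\|\NS(M,q)\|}.
\]

\subsection{The \alg\ Iteration}

Let $\Pi$ be the projection onto the ball $\mathcal B=\{V:\|V\|\le C_f/\mu\}$, with $C_f$ and $\mu$ as in Section~\ref{sec:ass}.

\medskip\noindent
\begin{minipage}{\linewidth}
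\hrule\smallskip
\textbf{Algorithm 1}\quad \alg
\smallskip\hrule\smallskip
\textbf{Input:} $X_0,Y_0$; stepsizes $\alpha,\beta$; momentum parameter $p$; horizons $T_0,T$.
\begin{enumerate}[label=\arabic*:,leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Set $V_0=0$ and $M^X_0=0$, $M^Y_0=0$, $M^V_0=0$.
\item \textbf{for} $k=0,\dots,T_0+T-1$ \textbf{do}
\item \quad $X_{k+1}=X_k$ if $k<T_0$, and $X_{k+1}=X_k-\beta\,\mathsf O(M^X_k)$ otherwise.
\item \quad $Y_{k+1}=Y_k-\alpha M^Y_k$ and $V_{k+1}=\Pi(V_k-\alpha M^V_k)$.
\item \quad Draw one fresh sample $(\xi,\zeta)$. For $\bullet\in\{X,Y,V\}$, set
\[
M^\bullet_{k+1}=D^\bullet(Z_{k+1};\xi,\zeta)+(1-p)\bigl(M^\bullet_k-D^\bullet(Z_k;\xi,\zeta)\bigr).
\]
\item \textbf{end for}
\item \textbf{return} $\widehat X=X_k$ with $k$ uniform on $\{T_0,\dots,T_0+T-1\}$.
\end{enumerate}
\hrule
\end{minipage}
\medskip

\textbf{1) LL Tracking.} The variables $Y_k$ and $V_k$ each take one step per iteration. They replace the inner loop and the Neumann series of BiMuon. The first $T_0$ iterations hold $X$ fixed, and their cost is included in all our bounds.

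\textbf{2) UL Updates.} Line 5 adds a same-sample correction to ordinary momentum. Each iteration therefore makes two queries with one sample. BiMuon does not reuse samples across points.

\section{Finite-Time Convergence Rate Analysis of \alg}

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[LL Strong Convexity]\label{a1}
For some $\mu>0$, one of the following holds for all $X$:
\textup{(S)} $G(X,\cdot;\zeta)$ is $\mu$-strongly convex for almost every sample;
\textup{(P)} the population function $g(X,\cdot)$ is $\mu$-strongly convex.
In addition, $\Phi(X_0)-\inf\Phi\le\Delta$ and $\|Y_0-Y^\star(X_0)\|\le D_0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
Almost surely, $F$ is $C^1$ and $G$ is $C^2$. Jointly in $(X,Y)$, the maps $F$, $\nabla F$, $\nabla G$, $\nabla^2_{XY}G$ and $\nabla^2_{YY}G$ are Lipschitz with constants $C_f>0$, $L$, $L$, $\tau$ and $\rho$, respectively.
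\end{assumption}

\begin{assumption}[Sampling]\label{a3}
Fresh samples are i.i.d., sample derivatives are unbiased, and $\E\|\nabla_YG-\nabla_Yg\|^2\le\sigma^2$ everywhere.
\end{assumption}

Case (S) is the setting of~\cite{qin}, and it implies (P). Put $\kappa=L/\mu$ and
\begin{gather*}
\chi=\kappa\ \text{ in case (S)},\qquad \chi=\kappa^2\ \text{ in case (P)},\\
\ell_X=L+\frac{\tau C_f}\mu,\quad \ell_V=L+\frac{\rho C_f}\mu,\quad \Lambda=\ell_X+\kappa\ell_V,\quad
L_\Phi=(1+\kappa)\Lambda,\quad \sigma_\Phi=\frac{L_\Phi\sigma}L+\kappa^2C_f .
\end{gather*}
The constant $L_\Phi$ is the same as in~\cite{qin}. Given $p$, we use the schedule
\begin{equation}\label{eq:schedule}
\alpha=\frac1{5\mu\chi},\qquad \beta=\frac{p\,\sigma_\Phi}{\sqrt{r\chi}\,L_\Phi},\qquad
T_0=\Bigl\lceil\frac2p\log\frac{1+L_\Phi^2D_0^2/\sigma_\Phi^2}{p}\Bigr\rceil .
\end{equation}

\subsection{Convergence Results of \alg}

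The first lemma collects all errors from tracking and sampling. The second shows that the two options are interchangeable in the descent argument.

\begin{lemma}[Hypergradient Tracking]\label{lem:track}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, $0<p\le1/(400\chi)$ and $T\ge1/p$. There is an absolute constant $C_1$ such that, under~\eqref{eq:schedule},
\[
\frac1T\sum_{k=T_0}^{T_0+T-1}\E\|M^X_k-\nabla\Phi(X_k)\|^2\le C_1^2\,p\,\sigma_\Phi^2 .
\]
\end{lemma}

\begin{lemma}[Alignment at Every NS Depth]\label{lem:ns}
For both options, every $q\ge0$ and every $M$, we have $\|\mathsf O(M)\|^2\le r$ and $\langle M,\mathsf O(M)\rangle\ge\|M\|_*$.
\end{lemma}

\begin{theorem}[Exact-Polar and Finite-NS \alg]\label{thm:upper}
There is an absolute constant $c_1>0$ with the following property. Suppose Assumptions~\ref{a1}--\ref{a3} hold and $0<\epsilon\le\sigma_\Phi\sqrt{r/\chi}$. Run Algorithm~1 with Option I, or with Option II at any depth $q\ge0$, using~\eqref{eq:schedule} and
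\[
p=\frac{c_1^2\epsilon^2}{r\sigma_\Phi^2},\qquad T=\Bigl\lceil\max\Bigl\{\frac1p,\frac{2\Delta}{\beta\epsilon}\Bigr\}\Bigr\rceil .
\]
Then $\E\|\nabla\Phi(\widehat X)\|_*\le\epsilon$, and the number of queries is
\begin{equation}\label{eq:count}
2(T_0+T)=O\Bigl(\frac{r^{3/2}\sqrt\chi\,L_\Phi\sigma_\Phi\Delta}{\epsilon^3}
+\frac{r\sigma_\Phi^2}{\epsilon^2}\log\frac{2r(\sigma_\Phi^2+L_\Phi^2D_0^2)}{\epsilon^2}\Bigr).
\end{equation}
\end{theorem}

Lemma~\ref{lem:track} is proved in Appendix~\ref{app:track}. Lemma~\ref{lem:ns} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\section{A Matching Lower Bound}

In each of the cases (S) and (P), let $\mathcal P(\kappa,\sigma,\Delta,r)$ be the class of problems satisfying Assumptions~\ref{a1}--\ref{a3} with
\[
C_f=L=\tau=\rho=D_0=1,\qquad \mu=1/\kappa,\qquad X_0=0,\quad Y_0=0,\qquad \min\{m,n\}=r .
\]
The remaining dimensions are unrestricted.

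\begin{theorem}[Lower Bound for Randomized Algorithms]\label{thm:lower}
There are absolute constants $c_2,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\sigma\ge1$, $\Delta>0$, $r\ge1$ and $0<\epsilon\le c_2\sqrt r\min\{\Delta/\sigma,\sigma/\Delta\}$. For every randomized algorithm in the model of Section~\ref{sec:model} that makes at most
\[
c_2\,\frac{r^{3/2}\sqrt\chi\,\kappa^6\sigma\Delta}{\epsilon^3}
\]
queries, there is a $C^\infty$ problem in $\mathcal P(\kappa,\sigma,\Delta,r)$ on which its output satisfies $\E\|\nabla\Phi(\widehat X)\|_*>\epsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, chains together copies of the example in Section~\ref{sec:case}. Each copy hides a sign vector, and a query reveals one sign of the active copy. The active copy is selected by a vector of constant norm, which makes the LL solution explicit.

\begin{corollary}[Minimax Oracle Complexity]\label{cor}
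Let $\kappa\ge\kappa_0$ and $\sigma\ge1$. For all sufficiently small $\epsilon$, the optimal worst-case number of queries on $\mathcal P(\kappa,\sigma,\Delta,r)$ is
\[
\Theta\bigl(r^{3/2}\kappa^{13/2}\sigma\Delta\,\epsilon^{-3}\bigr)\ \text{ in case \textup{(S)}},\qquad
\Theta\bigl(r^{3/2}\kappa^{7}\sigma\Delta\,\epsilon^{-3}\bigr)\ \text{ in case \textup{(P)}}.
\]
If $\sigma=\Delta=1$, this holds throughout $0<\epsilon\le c_2\sqrt r$.
\end{corollary}

\begin{proof}
On this class, $L_\Phi=(1+\kappa)^3$ and $\sigma_\Phi=\Theta(\kappa^3\sigma)$, so the first term of~\eqref{eq:count} matches Theorem~\ref{thm:lower}. With $\bar\epsilon=\epsilon/\sqrt r$, the ratio of the second term to the first is $O\bigl(\sigma\bar\epsilon\log(\kappa\sigma/\bar\epsilon)/(\Delta\sqrt\chi)\bigr)$. This tends to zero with $\epsilon$, and it is $O(1)$ when $\sigma=\Delta=1$ and $\bar\epsilon\le1$.
\end{proof}

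\begin{remark}[Vector Problems and Finite Sums]
Taking $r=1$ gives the optimal complexity of ordinary vector-valued BLO. For $r=\sigma=\Delta=1$, the hard instance in case (S) is a sum of $N=\Theta(\kappa^6\epsilon^{-2})$ components, and the proof lets the algorithm choose which one to query. The bound then reads $\Omega(\sqrt N\kappa^{7/2}\epsilon^{-2})$. Thus the upper bound of~\cite{zhou} is sharp up to logarithms at this value of $N$. We make no claim for smaller $N$.
\end{remark}

\begin{remark}[Role of Orthogonalization]
Option II with $q=0$ is a normalized Euclidean step, and it also attains the optimal order. Hence these Frobenius-norm assumptions give orthogonalization no worst-case advantage on $\mathcal P$. Our hard matrices have $n\gg m$, so the corollary does not settle the rank dependence for square matrices.
\end{remark}

\section{Conclusion}

Under the assumptions of BiMuon and with sample reuse, the complexity of nuclear-norm stationarity is $\Theta(r^{3/2}\kappa^{13/2}\epsilon^{-3})$. A single-loop Muon-style method attains it at every NS depth. Without strong convexity of the samples, the exponent of $\kappa$ becomes $7$. These results are theoretical, and we have not evaluated \alg\ experimentally. The lower bound does not cover quadratic LL problems or the regime $\sigma\ll1$.

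\appendix

\section{Tracking Proof for \alg}\label{app:track}

Throughout this appendix, the hypotheses of Lemma~\ref{lem:track} hold. Let $\E_k$ denote conditional expectation just before the sample of iteration $k$ is drawn. The points $Z_k,Z_{k+1}$ and the momenta $M_k^\bullet$ are then fixed. All second moments below are finite, by induction on $k$.

\paragraph{Regularity.}
For $V\in\mathcal B$, Assumption~\ref{a2} gives $\|D^X\|,\|D^V\|\le2\kappa C_f$. On the same set, $D^X$ and $D^V$ are $\ell_X$- and $\ell_V$-Lipschitz in $(X,Y)$, and both are $L$-Lipschitz in $V$. Also $V^\star(X,Y)\in\mathcal B$. By $\mu$-strong monotonicity of $\bar D^Y$ in $Y$ and of $\bar D^V$ in $V$, the map $Y^\star$ is $\kappa$-Lipschitz and $V^\star$ is $(\ell_V/\mu)$-Lipschitz. Hence $(X,Y)\mapsto\bar D^X(X,Y,V^\star(X,Y))$ is $\Lambda$-Lipschitz. By~\eqref{eq:hyper}, $\nabla\Phi$ is $L_\Phi$-Lipschitz, and
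\begin{equation}\label{eq:bias}
\|\bar D^X(X,Y,V)-\nabla\Phi(X)\|\le L\|V-V^\star(X,Y)\|+\Lambda\|Y-Y^\star(X)\| .
\end{equation}

\paragraph{Weighted averages.}
Put $\pi_k=(1-p/2)^{\max\{T_0-k,0\}}$ and $\iota=\pi_0/T$, and define
\[
\W[x_k]=\frac1T\sum_{k=0}^{T_0+T-1}\pi_k\,\E x_k .
\]
From $T\ge1/p$ and~\eqref{eq:schedule},
\begin{equation}\label{eq:iota}
\W[1]\le3,\qquad \iota\le p^2,\qquad \iota L_\Phi^2D_0^2\le p^2\sigma_\Phi^2 .
\end{equation}
For $x_k\ge0$, the inequality $\pi_k\ge(1-p/2)\pi_{k+1}$ gives $\W[x_{k+1}]\ge(1-p/2)\W[x_k]-\iota\E x_0$. So for $\gamma\in[p,1]$ and real $y_k$,
\begin{equation}\label{eq:sum}
\E x_{k+1}\le(1-\gamma)\E x_k+\E y_k\ \text{ for all }k
\quad\Longrightarrow\quad \frac\gamma2\W[x_k]\le\W[y_k]+\iota\E x_0 .
\end{equation}

\paragraph{Momentum error.}
Fix one of the three fields and drop its superscript. Its variance is at most $s^2$, where $s=\sigma$ for $D^Y$ and $s=2\kappa C_f$ for $D^X$ and $D^V$. Using the sample of iteration $k$, set
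\[
E_k=M_k-\bar D(Z_k),\qquad A_k=D(Z_{k+1})-D(Z_k),\qquad N_k=D(Z_k)-\bar D(Z_k).
\]
Line 5 of the algorithm gives
\begin{equation}\label{eq:ident}
M_{k+1}-M_k=A_k-pE_k+pN_k,\qquad E_{k+1}=(1-p)E_k+(A_k-\E_kA_k)+pN_k .
\end{equation}
The last two terms of $E_{k+1}$ are conditionally centered, so
\[
\E\|E_{k+1}\|^2\le(1-p)\E\|E_k\|^2+2\E\|A_k\|^2+2p^2s^2 .
\]
By~\eqref{eq:sum},
\begin{equation}\label{eq:mom}
\frac p2\W[\|E_k\|^2]\le2\W[\|A_k\|^2]+6p^2s^2+\iota\|E_0\|^2 .
\end{equation}
The initial errors satisfy $\|E_0^Y\|\le LD_0$ and $\|E^X_0\|,\|E^V_0\|\le C_f$.

\begin{lemma}[Tracking a moving zero]\label{lem:zero}
Let $(D,u_k,w_k,\ell,u^\star)$ be either $(D^Y,Y_k,X_k,L,Y^\star)$ or $(D^V,V_k,(X_k,Y_k),\ell_V,V^\star)$, and put
\[
B=100\chi\ell^2\,\W[\|w_{k+1}-w_k\|^2]+54p^2s^2+\iota\|E_0\|^2 .
\]
Then $\chi\mu^2\,\W[\|u_{k+1}-u_k\|^2]\le B$ and $p\mu^2\,\W[\|u_k-u^\star(w_k)\|^2]\le9B$.
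\end{lemma}

\begin{proof}
In both cases $u_{k+1}=\Pi'(u_k-\alpha M_k)$, where $\Pi'$ is the identity or $\Pi$. We use this formula to define one further iterate after the last one. The field $\bar D(w,\cdot)$ is the gradient of a $\mu$-strongly convex, $L$-smooth function. In case (S), the same is true of each sample field. Let $d_k=(u_{k+1}-u_k)/\alpha$, so that $d_0=0$. Split $A_k=Q_k+P_k$, where
\[
Q_k=D(w_k,u_{k+1})-D(w_k,u_k),\qquad \|P_k\|\le\ell\|w_{k+1}-w_k\| .
\]
We claim that
\begin{equation}\label{eq:coco}
\E_k\langle d_k,Q_k\rangle\ge\frac{\|d_k\|^2}{5\chi},\qquad \E_k\langle d_k,Q_k\rangle\ge5\,\E_k\|Q_k\|^2 .
\end{equation}
The first inequality is strong monotonicity, since $\alpha\mu=1/(5\chi)$. In case (S), $\alpha=1/(5L)$ and the second is co-coercivity of the sample gradient. In case (P), $\alpha=\mu/(5L^2)$, so $5\|Q_k\|^2\le5\alpha^2L^2\|d_k\|^2=\alpha\mu\|d_k\|^2$ and the second follows from the first.

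Nonexpansiveness of $\Pi'$ and~\eqref{eq:ident} give $\|d_{k+1}\|\le\|d_k-Q_k-P_k+pE_k-pN_k\|$. Since $\E_kN_k=0$,
\begin{align*}
\E_k\|d_{k+1}\|^2\le{}&\|d_k\|^2-2\E_k\langle d_k,Q_k\rangle-2\E_k\langle d_k,P_k-pE_k\rangle\\
&+4\E_k\bigl(\|Q_k\|^2+\|P_k\|^2+p^2\|E_k\|^2\bigr)+4p^2s^2 .
\end{align*}
We apply the sum of the two inequalities~\eqref{eq:coco}, together with
\[
2|\langle d_k,P_k-pE_k\rangle|\le\frac{\|d_k\|^2}{10\chi}+20\chi\bigl(\|P_k\|^2+p^2\|E_k\|^2\bigr).
\]
This yields
\[
\E\|d_{k+1}\|^2\le\Bigl(1-\frac1{10\chi}\Bigr)\E\|d_k\|^2-\E\|Q_k\|^2+24\chi\,\E\bigl(\|P_k\|^2+p^2\|E_k\|^2\bigr)+4p^2s^2 .
\]
By~\eqref{eq:sum} and~\eqref{eq:mom}, respectively,
\begin{align*}
\tfrac1{20\chi}\W[\|d_k\|^2]+\W[\|Q_k\|^2]&\le24\chi\W[\|P_k\|^2]+24\chi p^2\W[\|E_k\|^2]+12p^2s^2,\\
\tfrac p2\W[\|E_k\|^2]&\le4\W[\|Q_k\|^2]+4\W[\|P_k\|^2]+6p^2s^2+\iota\|E_0\|^2 .
\end{align*}
Add four times the first line to the second. The $Q_k$ terms cancel, and $96\chi p^2\le p/4$, so
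\begin{equation}\label{eq:de}
\tfrac1{5\chi}\W[\|d_k\|^2]+\tfrac p4\W[\|E_k\|^2]\le B .
\end{equation}
Since $\alpha=1/(5\mu\chi)$, this proves the first claim.

The map $u\mapsto\Pi'(u-\alpha\bar D(w_k,u))$ is a $(1-\alpha\mu)$-contraction with fixed point $u^\star(w_k)$. Its value at $u_k$ is within $\alpha\|E_k\|$ of $u_{k+1}$. Hence $\mu\|u_k-u^\star(w_k)\|\le\|d_k\|+\|E_k\|$. By~\eqref{eq:de}, the weighted mean square of the right side is at most $10\chi B+8B/p\le9B/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Put $\Gamma=p^2\sigma_\Phi^2$. We use~\eqref{eq:iota} and the inequalities
\[
\kappa\Lambda\le L_\Phi,\qquad \kappa\ell_V\le\Lambda,\qquad \ell_X\le\Lambda,\qquad \sigma\le L\sigma_\Phi/L_\Phi,\qquad \kappa^2C_f\le\sigma_\Phi .
\]
Both options satisfy $\|\mathsf O(M)\|^2\le r$, so $\|X_{k+1}-X_k\|^2\le\Gamma/(\chi L_\Phi^2)$. For $Y$, Lemma~\ref{lem:zero} therefore applies with $B\lesssim L^2\Gamma/L_\Phi^2\le\mu^2\Gamma/\Lambda^2$. It gives
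\[
\chi\Lambda^2\,\W[\|X_{k+1}-X_k\|^2+\|Y_{k+1}-Y_k\|^2]\lesssim\Gamma,\qquad
\Lambda^2\,\W[\|Y_k-Y^\star(X_k)\|^2]\lesssim\Gamma/p .
\]
For $V$, it then applies with $B\lesssim\ell_V^2\Gamma/\Lambda^2+p^2\kappa^2C_f^2\lesssim\Gamma/\kappa^2$, and gives
\[
L^2\,\W[\|V_{k+1}-V_k\|^2]\lesssim\Gamma,\qquad L^2\,\W[\|V_k-V^\star(X_k,Y_k)\|^2]\lesssim\Gamma/p .
\]
The Lipschitz bounds for $D^X$ now show that $\W[\|A^X_k\|^2]\lesssim\Gamma$. By~\eqref{eq:mom}, $\W[\|E^X_k\|^2]\lesssim\Gamma/p$. Combining these estimates with~\eqref{eq:bias} gives $\W[\|M_k^X-\nabla\Phi(X_k)\|^2]\lesssim\Gamma/p=p\sigma_\Phi^2$. Finally, $\pi_k=1$ for $k\ge T_0$.
\end{proof}

\section{Convergence Proof for Exact-Polar and Finite-NS \alg}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:ns}]
The norm bound, the case $M=0$ and Option I are immediate. For Option II, let $\psi(s)=s\,\mathsf P(s^2)$ and $b_l=\binom{2l}l4^{-l}$. We have $2lb_l=(2l-1)b_{l-1}$ and
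\[
\frac{d}{ds}\bigl[s(1-s^2)^l\bigr]=(2l+1)(1-s^2)^l-2l(1-s^2)^{l-1}.
\]
The derivative of $\psi$ therefore telescopes to $\psi'(s)=(2J+1)b_J(1-s^2)^J$. Thus $\psi$ is increasing on $[0,1]$ and fixes $0$ and $1$. Moreover, $\psi(s)/s=\mathsf P(s^2)$ is positive and nonincreasing on $(0,1]$. These properties pass to the $q$-fold iterate $\psi^{\circ q}$, because $\psi^{\circ q}(s)/s=\prod_{j<q}\mathsf P(\psi^{\circ j}(s)^2)$.

Let $s_i$ be the positive singular values of $M$. The matrix $\NS(M,q)$ has the same singular vectors and has singular values $o_i=\psi^{\circ q}(s_i/\varsigma)>0$. Both $o_i$ and $s_i/o_i$ are nondecreasing functions of $s_i$. As in Chebyshev's sum inequality,
\[
0\le\frac12\sum_{i,j}o_io_j(o_i-o_j)\Bigl(\frac{s_i}{o_i}-\frac{s_j}{o_j}\Bigr)
=\Bigl(\sum_is_io_i\Bigr)\Bigl(\sum_jo_j\Bigr)-\|M\|_*\|o\|^2 .
\]
Since $\sum_jo_j\le\sqrt r\|o\|$, we obtain $\langle M,\mathsf O(M)\rangle=\sqrt r\sum_is_io_i/\|o\|\ge\|M\|_*$.
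\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $c_1=\min\{1/20,1/(4C_1+1)\}$. Then $p\le1/(400\chi)$, so Lemma~\ref{lem:track} applies. By Lemma~\ref{lem:ns} and $\|\cdot\|_*\le\sqrt r\|\cdot\|$,
\[
\langle\nabla\Phi(X_k),\mathsf O(M^X_k)\rangle\ge\|\nabla\Phi(X_k)\|_*-2\sqrt r\,\|M_k^X-\nabla\Phi(X_k)\| .
\]
For $k\ge T_0$, smoothness of $\Phi$ gives
\[
\Phi(X_{k+1})\le\Phi(X_k)-\beta\|\nabla\Phi(X_k)\|_*+2\beta\sqrt r\,\|M^X_k-\nabla\Phi(X_k)\|+\tfrac12L_\Phi r\beta^2 .
\]
We sum over $k$ and use $X_{T_0}=X_0$, Jensen's inequality and Lemma~\ref{lem:track}:
\[
\E\|\nabla\Phi(\widehat X)\|_*\le\frac\Delta{\beta T}+2C_1\sqrt{rp}\,\sigma_\Phi+\frac{\sqrt r\,p\,\sigma_\Phi}{2\sqrt\chi}
\le\frac\epsilon2+\Bigl(2C_1+\frac12\Bigr)c_1\epsilon\le\epsilon .
\]
Substituting $p$ and $\beta$ into $T_0$ and $T$ gives~\eqref{eq:count}.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

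We first construct a problem with a vector UL variable, and embed it in matrices at the end. Notation in this appendix is local. The symbol $D^j$ denotes the $j$th derivative, and $C$ denotes an absolute constant that is independent of every parameter below, including $\delta$. By polarization, it suffices to bound $D^j$ on the diagonal $[v,\dots,v]$.

\subsection{The hard instance}

\paragraph{Parameters.}
Let $\delta\in(0,1/16]$ be an absolute constant, chosen small enough for Lemmas~\ref{lem:reg} and~\ref{lem:grad}. Given $\nu\in(0,1/2]$, $\sigma\ge1$, an integer $K\ge1$ and a positive multiple $d$ of $16$, put
\[
w=\delta\nu,\qquad
(R,\nu')=\begin{cases}\bigl(\sigma/(\delta\sqrt\nu),\ \nu+1/d\bigr)&\text{in case (S)},\\ (\sigma,\ \nu)&\text{in case (P)},\end{cases}
\qquad \lambda=\frac{\sigma}{\nu\nu'\sqrt d}.
\]
We require
\begin{equation}\label{eq:req}
\lambda\le w,\qquad \lambda^2K\le1 .
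\end{equation}
Since $\lambda\ge d^{-1/2}$, this implies $d^{-1/2}\le w$, $d\ge1024$ and $K\le d$.

The UL variable is $x\in(\R^d)^K$. The LL variable is $y=(a,b,c)\in(\R^d)^K\times(\R^d)^K\times\R^K$. The instance is indexed by unit vectors $u_1,\dots,u_K\in\{\pm d^{-1/2}\}^d$.

\paragraph{Cutoffs.}
Fix a nondecreasing $C^\infty$ function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On any Euclidean space, define
\[
\Psi(v)=\int_0^{\|v\|}\!\int_0^s\bigl(1-\gamma(t-2)\bigr)\,dt\,ds,\qquad \cl_s(v)=s\,\nabla\Psi(v/s).
\]
The function $\Psi$ is radial, convex and smooth, and it equals $\|v\|^2/2$ for $\|v\|\le2$. For $\|v\|\ge3$ it is an affine function of $\|v\|$. The $j$th derivative of the norm is at most $C\|v\|^{1-j}$ for $1\le j\le4$, so $\|D^j\Psi\|\le C$ for these $j$, in every dimension. Consequently,
\begin{equation}\label{eq:clip}
\cl_s(v)=v\ \text{ for }\|v\|\le2s,\qquad \|D^j\cl_s\|\le Cs^{1-j}\quad(0\le j\le3).
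\end{equation}
Also define
\[
\Upsilon(s)=\int_0^s\gamma(10t/w)\bigl(1-\gamma(t/R-2)\bigr)\,dt .
\]
It vanishes on $(-\infty,0]$ and satisfies $0\le\Upsilon\le3R$, $0\le\Upsilon'\le1$ and $|\Upsilon''|\le C/w$. On $[w/10,2R]$ we have $\Upsilon'=1$.

\paragraph{Margins and selector.}
For $v\in\R^d$, let $|v|_w=\sqrt{w^2+\|v\|^2}$ and $e(v)=v/|v|_w$. As $|v|_w$ is the norm of $(w,v)$, its $j$th derivative is at most $C|v|_w^{1-j}$ for $1\le j\le4$. Its gradient is $e(v)$. Define
\[
h_t=\langle u_t,a_t\rangle-\tfrac12|a_t|_w,\qquad
\theta_t=\frac\pi2\,\gamma\Bigl(\frac{h_t}R-1\Bigr)\ \ (t<K),\qquad \theta_K=0,\qquad
\omega_t=\cos\theta_t\prod_{j<t}\sin\theta_j .
\]
The $\theta_t$ are spherical coordinates of $\omega(a)\in\R^K$, so $\|\omega(a)\|=1$.

\paragraph{Objectives.}
The sample is an index $i$, uniform on $\{1,\dots,d\}$. Define a linear map $B_i$ of norm one by $(B_ib)_t=\sqrt d\,u_{t,i}b_{t,i}$. Put
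\[
\phi_t=w\langle e(a_t),\cl_w(b_t)\rangle,\qquad
H_i=\begin{cases}\sigma^2\,\Psi\bigl(\omega(a)-B_ib/\sigma\bigr)&\text{in case (S)},\\ -\sigma\langle\omega(a),B_i\cl_\sigma(b)\rangle&\text{in case (P)}.\end{cases}
\]
The UL loss is deterministic, and the two objectives are
\begin{align*}
F(x,y)&=\lambda\sum_{t=1}^K\Bigl(\frac14|a_t|_w-\Upsilon(h_t)\Bigr)-\langle\omega(a),\cl_1(c)\rangle,\\
G(x,y;i)&=\frac\nu2\|y\|^2-\langle x,a\rangle+\sum_{t=1}^K\Bigl(\frac{\phi_t^2}{2\nu}-\cl_w(c_t)\,\phi_t\Bigr)+H_i(a,b).
\end{align*}

\subsection{Regularity and the LL solution}

\begin{lemma}[Smoothness of the selector]\label{lem:sel}
For $1\le j\le3$, we have $\|D^j\omega\|\le CR^{-j}$.
\end{lemma}

\begin{proof}
The derivatives of $\theta_t$ vanish unless $h_t\ge R$, in which case $|a_t|_w\ge2R$. The chain rule gives $\|D^j\theta_t\|\le CR^{-j}$. Each $\theta_t$ depends only on $a_t$, and $\sum_t\|v_t\|^{2j}\le\|v\|^{2j}$. Hence the vector $\theta(a)$ obeys the same bounds.

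Write $\omega=S(\theta_1,\dots,\theta_{K-1})$, where $S$ is entire. For complex $z$,
\[
|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)\le\exp\bigl(2(\operatorname{Im}z)^2\bigr).
\]
Induction on $K$ gives $\|S(\theta)\|^2\le\exp(2\|\operatorname{Im}\theta\|^2)$ for complex $\theta$. For real $\theta$ and a real unit vector $v$, apply Cauchy's estimate to $z\mapsto S(\theta+zv)$ on the unit disc. It gives $\|D^jS(\theta)[v,\dots,v]\|\le3\,j!$, and the chain rule completes the proof.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
There is an absolute constant $C_0\ge1$ such that, everywhere,
\[
\|DF\|,\ \|D^2F\|,\ \|D^2G\|,\ \|D^3G\|\le C_0,\qquad \|\nabla G-\nabla g\|\le C_0\sigma .
\]
If $\delta$ is small enough, then every $G(x,\cdot;i)$ is $(\nu/2)$-strongly convex in case \textup{(S)}, and $g(x,\cdot)$ is $(\nu/2)$-strongly convex in case \textup{(P)}.
\end{lemma}

\begin{proof}
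For $j\ge2$, a sum of functions of disjoint blocks inherits any common bound on their $j$th derivatives, because $\sum_t\|v_t\|^j\le\|v\|^j$.

Each summand $\frac14|a_t|_w-\Upsilon(h_t)$ has gradient at most $2$ and Hessian at most $C/w$. By Lemma~\ref{lem:sel}, \eqref{eq:clip} and $R\ge1$, we get $\|DF\|\le2\lambda\sqrt K+C$ and $\|D^2F\|\le C\lambda/w+C$. Both are at most $C$ by~\eqref{eq:req}.

Next, $\|D^j\phi_t\|\le Cw^{2-j}$ for $0\le j\le3$. Since $w\le\nu$, the sum over $t$ in $G$ has $j$th derivative at most $Cw^{3-j}$ for $j=2,3$. Its Hessian is thus at most $C\delta\nu$, and its third derivative is at most $C$.

In both cases, $R\ge\sigma$ and the chain rule give $\|D^jH_i\|\le C\sigma^{2-j}$ for $1\le j\le3$. As $\sigma\ge1$ and $H_i$ is the only random term, the stated bounds follow.

In case (S), convexity of $\Psi$ gives
\[
D^2H_i[v,v]\ge\sigma^2\langle\nabla\Psi,D^2\omega[v,v]\rangle\ge-C\sigma^2R^{-2}\|v\|^2=-C\delta^2\nu\|v\|^2 .
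\]
In case (P), $H_i$ is linear in $B_i$. We have $(\E B_ib)_t=\langle u_t,b_t\rangle/\sqrt d$, so $\|\E B_i\|=d^{-1/2}$ and $\|D^2\E H_i\|\le Cd^{-1/2}\le C\delta\nu$. In either case the relevant Hessian in $y$ is at least $(1-C\delta)\nu I$.
\end{proof}

\begin{lemma}[Exact LL solution]\label{lem:sol}
The LL minimizer is
\begin{equation}\label{eq:ystar}
a=x/\nu,\qquad b_t=\lambda\nu\,\omega_t(a)\,u_t,\qquad c_t=\lambda w\,\omega_t(a)\langle u_t,e(a_t)\rangle .
\end{equation}
Consequently $\Phi(x)=\lambda\varphi(x/\nu)$, where
\[
\varphi(a)=\sum_{t=1}^K\Bigl(\frac14|a_t|_w-\Upsilon(h_t)-w\,\omega_t(a)^2\langle u_t,e(a_t)\rangle\Bigr).
\]
Moreover, $\|y^\star(0)\|\le1$ and $\Phi(0)-\inf\Phi\le4\lambda RK$.
\end{lemma}

\begin{proof}
Consider the open set where $\|b\|<w$ and $\|c\|<w$. There every clipping map is the identity, and $\|\omega-B_ib/\sigma\|\le2$. Using $\|\omega\|=1$ and $\E\|B_ib\|^2=\|b\|^2/d$, we find in both cases that
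\[
\E H_i=\text{const}+\frac{\nu'-\nu}2\|b\|^2-\lambda\nu\nu'\sum_t\omega_t\langle u_t,b_t\rangle .
\]
Completing squares, and using $\|\omega\|=1$ again,
\[
g=\frac\nu2\Bigl\|a-\frac x\nu\Bigr\|^2+\frac{\nu'}2\sum_t\|b_t-\lambda\nu\omega_tu_t\|^2+\frac\nu2\sum_t\Bigl(c_t-\frac{\phi_t}\nu\Bigr)^2+(\text{a function of }x).
\]
The point~\eqref{eq:ystar} lies in this open set, since $\|b\|=\lambda\nu<w$ and $\|c\|\le\lambda w<w$. It makes all the squares vanish. It is therefore a local minimizer, and by strong convexity the global one.

Substitution into $F$ gives the formula for $\Phi$. We have $\|y^\star(0)\|=\lambda\nu\le1$. Finally, $\varphi(0)=Kw/4$ and $\varphi\ge Kw/4-3RK-w$.
\end{proof}

\subsection{Large hypergradients before the last stage}

\begin{lemma}\label{lem:grad}
If $\delta$ is small enough and $h_K(a_K)<0$, then $\|\nabla\varphi(a)\|\ge1/20$.
\end{lemma}

\begin{proof}
Let $t$ be the first index with $h_t<2R$. Then $\theta_j=\pi/2$ for $j<t$. Write $u=u_t$, $e=e(a_t)$, $s=w/|a_t|_w\in(0,1]$ and $z=\langle u,e\rangle$, so that $z^2\le\|e\|^2=1-s^2$. Differentiation gives
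\begin{equation}\label{eq:grad}
-\nabla_{a_t}\varphi=-\tfrac14e+\Upsilon'(h_t)\bigl(u-\tfrac12e\bigr)+\omega_t^2\,s\,(u-ze)+\mathcal E,
\end{equation}
where $\mathcal E=2w\sum_j\omega_j\langle u_j,e(a_j)\rangle\nabla_{a_t}\omega_j$. For small $\delta$, Lemma~\ref{lem:sel} gives $\|\mathcal E\|\le2w\|D\omega\|\le C\delta\le1/8$.

\emph{Case 1: $h_t\ge w/10$.} Here $\Upsilon'(h_t)=1$. The inner product of~\eqref{eq:grad} with $u$ is at least $-\frac14+\frac12+0-\frac18=\frac18$.

\emph{Case 2: $h_t<w/10$.} Here $\theta_t$ vanishes near $a_t$, so $\omega_t=1$ and $\mathcal E=0$. Also $z<\frac12+\frac s{10}\le\frac35$, and hence $\langle u-\frac12e,u-e\rangle\ge1-\frac32z>0$. The inner product of~\eqref{eq:grad} with $u-e$ is therefore at least
\[
I:=\frac{1-z}4+s\Bigl(1-z^2-zs^2-\frac s4\Bigr).
\]
If $0\le z\le\frac35$, then $1-z^2-zs^2\ge(1-z^2)(1-z)\ge\frac{32}{125}>\frac14$, so $I\ge\frac1{10}$. If $z<0$, then $1-z^2-zs^2\ge s^2$, so $I\ge\frac14+s^2(s-\frac14)\ge\frac14-\frac1{64}$. The claim follows because $\|u-e\|\le2$.
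\end{proof}

\subsection{The cost of reaching the last stage}

\begin{lemma}\label{lem:info}
Let $u_1,\dots,u_K$ be independent and uniform. Consider a randomized algorithm that makes at most $Kd/16$ queries and may choose the index $i$ in each. With probability at least $1/2$, its output satisfies $h_K(\widehat x_K/\nu)<0$.
\end{lemma}

\begin{proof}
Fix the seed and put $n_0=d/16$. We may assume that exactly $Kn_0$ queries are made. For $1\le k\le K$, define $F^{[k]}$ and $G^{[k]}$ by replacing $\theta_t$ and $\Upsilon(h_t)$ with zero for all $t\ge k$. These functions have two properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $h_t<0$ for all $t\ge k$ at some point, then $F^{[k]}=F$ and $G^{[k]}=G$ in a neighborhood of that point.
\item The whole functions $F^{[k]}$ and $G^{[k]}(\cdot;i)$ are determined by $i$, the vectors $u_1,\dots,u_{k-1}$ and the single coordinate $u_{k,i}$.
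\end{enumerate}
Property (i) is immediate. For (ii), note that the truncated selector has $\omega_t=0$ for $t>k$. In case (P), the signs $u_{t,i}$ with $t>k$ are then multiplied by zero. In case (S), $\Psi$ is radial, and coordinate $t>k$ contributes $b_{t,i}^2/\sigma^2$ to the squared norm of its argument, whatever the sign.

Now simulate the algorithm in $K$ phases of $n_0$ queries, answering phase $k$ with $F^{[k]}$ and $G^{[k]}$. Fix $t$ and condition on $u_1,\dots,u_{t-1}$. By (ii), the first $t$ phases can be run by adaptively reading at most $n_0$ coordinates of $u_t$ and nothing else. Condition also on the coordinates read and their values. The queries of these phases are now fixed, as is the output if $t=K$. The unread coordinates of $u_t$ remain independent and uniform.

For a fixed vector $e$ with $\|e\|\le1$, the coordinates read contribute at most $\sqrt{n_0/d}=1/4$ to $\langle u_t,e\rangle$. By Hoeffding's inequality, the others contribute $1/4$ or more with probability at most $\exp(-d/32)$. The condition $h_t\ge0$ is equivalent to $\langle u_t,e(a_t)\rangle\ge1/2$. So each query in the first $t$ phases has $h_t\ge0$ with probability at most $\exp(-d/32)$. For $t=K$, the same bound applies to the point $a=\widehat x/\nu$.

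Since $K\le d$ and $d\ge1024$, the union of all these events has probability at most
\[
K(Kn_0+1)\exp(-d/32)\le d^3\exp(-d/32)\le\tfrac12 .
\]
Outside this union, every query of phase $k$ has $h_t<0$ for all $t\ge k$. By (i) and induction over the queries, the simulated run equals the true run. Its output has $h_K(\widehat x_K/\nu)<0$.
\end{proof}

\subsection{Choice of parameters and matrix embedding}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa_0=4C_0$, $\nu=2C_0/\kappa$ and $\bar\epsilon=\epsilon/\sqrt r$. Take $c_2\le\delta/(800C_0)$. By hypothesis, $\bar\epsilon$, $\bar\epsilon\sigma/\Delta$ and $\bar\epsilon\Delta/\sigma$ are all at most $c_2$. Let $d$ be the largest multiple of $16$ not exceeding
\[
d_*=\Bigl(\frac{\sigma}{100\,C_0\nu^3\bar\epsilon}\Bigr)^2 .
\]
Then $d\ge d_*/4\ge1/\nu$. Hence $\nu\le\nu'\le2\nu$ and
\[
50\,C_0\nu\bar\epsilon\le\lambda\le200\,C_0\nu\bar\epsilon\le w .
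\]
Put $K=\lfloor\Delta/(4\lambda R)\rfloor$. Since $\lambda R\le200C_0\bar\epsilon\sigma/\delta\le\Delta/4$, we have $K\ge1$ and thus $K\ge\Delta/(8\lambda R)$. Also $\lambda^2K\le\lambda\Delta/(4\sigma)\le50C_0\bar\epsilon\Delta/\sigma\le1$. So~\eqref{eq:req} holds.

Divide $F$ and $G$ by $C_0$, which leaves $y^\star$ unchanged. By Lemmas~\ref{lem:reg} and~\ref{lem:sol}, the resulting problem belongs to $\mathcal P(\kappa,\sigma,\Delta,1)$. Its objective is $\Phi_0(x)=\lambda\varphi(x/\nu)/C_0$. By Lemmas~\ref{lem:grad} and~\ref{lem:info}, every algorithm with at most $Kd/16$ queries satisfies
\[
\E\|\nabla\Phi_0(\widehat x)\|\ge\frac12\cdot\frac{\lambda}{20\,C_0\nu}>\bar\epsilon
\]
on average over $u_1,\dots,u_K$, and hence for some fixed choice of them. The query budget satisfies
\[
\frac{Kd}{16}\gtrsim\frac{\Delta\sigma^2}{R\,\nu^7\bar\epsilon^3}\gtrsim\frac{\sqrt\chi\,\kappa^6\sigma\Delta}{\bar\epsilon^3},
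\]
because $R=\Theta(\sigma\sqrt\kappa)$ in case (S) and $R=\sigma$ in case (P). We decrease $c_2$ to absorb the constant.

It remains to pass to matrices. Write $X=[X_1,\dots,X_{Kd}]\in\R^{r\times rKd}$ with $r\times r$ blocks, and set $(\mathcal AX)_j=\operatorname{tr}(X_j)/\sqrt r$. Then $\mathcal A\mathcal A^*=I$. Substituting $x=\mathcal AX$ preserves all the bounds above and gives a problem in $\mathcal P(\kappa,\sigma,\Delta,r)$. Each query to it can be answered with one query to the vector problem. The matrix $\mathcal A^*v=[v_1I_r,\dots,v_{Kd}I_r]/\sqrt r$ has $r$ singular values equal to $\|v\|/\sqrt r$. Therefore
\[
\E\|\nabla\Phi(\widehat X)\|_*=\sqrt r\;\E\|\nabla\Phi_0(\mathcal A\widehat X)\|>\sqrt r\,\bar\epsilon=\epsilon .\qedhere
\]
\end{proof}

\end{document}
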